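# Worst-case stability of adaptive empirical interpolation: one point exchange per rank-one update fails, two suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online adaptive model reduction modifies a $p$-dimensional subspace of $\mathbb R^n$ by rank-one updates, and the $p$ interpolation points have to follow. We ask how many points must be exchanged per update to keep the interpolation error constant bounded for every update sequence. One exchange always restores invertibility, but it does not restore stability. For fixed $2\le p\le n-2$, the best worst-case constant of a deterministic online rule with one exchange per update grows linearly with the number of updates. With $1+\varepsilon$ exchanges per update on average, the constant stays bounded. For $p\ge16$ and $n$ large compared with $1/\varepsilon$, its optimal value is $\sqrt n\,(\Theta(\sqrt p))^{1/\varepsilon}$, up to factors that depend only on $p$. Finally, an explicit rule with at most two exchanges and $O(np)$ operations per update, started from points of nearly maximal volume, keeps the constant below $\sqrt n\,p^{O(\log p)}$ for all time. The lower bounds hold already for residual-annihilating GROUSE updates with adversarially chosen data.

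**Key words.** online adaptive model reduction; discrete empirical interpolation method (DEIM); rank-one updates; Grassmann manifold; maximal volume; pivoting; online algorithms

**AMS subject classifications.** 65F05; 65F35; 65D05; 68W27

## 1. Introduction

Empirical interpolation approximates a vector in $\mathbb R^n$ by the element of a $p$-dimensional subspace that agrees with it in $p$ selected components. The error is at most the best approximation error times a constant $\Lambda$, which depends on the subspace and on the selected points. When the subspace is computed once, the points can be chosen with care, and $\Lambda\le\sqrt{np}$ is always attainable.

In online adaptive model reduction, the subspace changes throughout the simulation. Zimmermann, Peherstorfer and Willcox [17] adapt it by a rank-one step along a Grassmann geodesic, chosen so that a sampled residual vanishes. They then adapt the points by the method of [13], which replaces at most one of them. This pairing is natural: a rank-one update lowers the rank of the interpolation matrix by at most one, so one exchange can always repair it.

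Invertibility, however, does not control $\Lambda$, and small losses may accumulate over many updates. This raises the question studied here: *how many point exchanges per rank-one update are needed to keep $\Lambda$ bounded?*

**Main contributions.** All results concern the worst case over update sequences, in exact arithmetic.

1. *One exchange is not enough.* For $2\le p\le n-2$, every deterministic online rule with one exchange per update can be driven to $\Lambda\ge2T-2$ within $T$ updates. For fixed $n$, linear growth in $T$ is the exact order (Theorem 2). For $p\ge16$, growth that is exponential in $\min(n,T)$ can be forced (Corollary 7).
2. *Any higher rate is enough, at an exponential price.* With $1+\varepsilon$ exchanges per update on average, $\Lambda\le C(p)\sqrt n\,(1+\sqrt p)^{1/\varepsilon}$ can be maintained forever (Theorem 4). For $p\ge16$ and $n$ large compared with $1/\varepsilon$, no deterministic rule does better than $c(p)\sqrt n\,(\sqrt{p-1}/3.85)^{1/\varepsilon}$ (Theorem 6 and Corollary 7).
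3. *Two exchanges suffice without averaging.* For $p\ge2$, a rule with at most two exchanges and $O(np)$ operations at each update maintains $\Lambda\le18\sqrt n\,p^{3+\frac54\ln p}$, provided the initial points have nearly maximal volume (Theorem 10).

**Context and related work.** Point selection for a fixed subspace is well studied. Standard methods are the greedy DEIM [4], its variant based on pivoted QR [7], and exchanges that increase the volume [8]; see [5, 11, 18] for recent work on exchange methods. These results do not limit the number of exchanges while the subspace moves.

The adaptive DEIM was introduced in [13] and combined with the GROUSE geodesic [2] in [17]. The later method [12] selects all points anew after each update, which takes $O(np^2)$ operations and may replace every point. Dynamic algorithms for maintaining a basis [3] address linear independence rather than conditioning. Consistent low-rank approximation [16] limits the change of the subspace rather than that of the points.

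The closest result is Lyons' monotone coupling of determinantal measures [10], which Shah and Urschel [14] used to construct row orders with polynomial growth in Gaussian elimination. It implies that one *random* exchange suffices in expectation if the updates are fixed in advance (Remark 8). In an adaptive reduced model, the updates depend on the current points. We are not aware of earlier bounds for this situation.

Our proofs borrow the volume sampling identity of [6], the averaging of disjoint blocks from Hoeffding [9], and the idea of comparing minors of consecutive orders from Wilkinson's analysis of complete pivoting [15].

**Notation and preliminaries.** We write $X_I$ for the rows of $X$ indexed by $I$, and $\|\cdot\|$ for the Euclidean or spectral norm. Let the columns of $U$ be a basis of a subspace $\mathcal U\in Gr(n,q)$. A set $J$ of $q$ indices is *admissible* if $U_J$ is invertible. The *cardinal matrix* is then $C=UU_J^{-1}$. Its columns $c_l$, $l\in J$, are labeled by the points. We set

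$$\Lambda(\mathcal U,J)=\|C\|,$$

and $\Lambda=\infty$ if $J$ is not admissible. For orthonormal $U$, this is the DEIM error constant $\|U_J^{-1}\|$. We also use

$$\mu_r(\mathcal U,J)=\max\{|\det C_I| : |I|=q,\ |I\setminus J|\le r\}\ \ge1 .$$

Thus $\mu_1$ is the largest modulus of an entry of $C$. For $r\le q$, each determinant above is, up to sign, an $r\times r$ minor of $C$. The Frobenius norm and Hadamard's inequality give

$$\Lambda\le\sqrt{nq}\,\mu_1,\qquad \mu_r\le r^{r/2}\mu_1^r\quad(1\le r\le q).\tag{1}$$

A set of *maximal volume* maximizes $|\det U_J|$ and has $\mu_r=1$ for all $r$.

**Organization.** Section 2 formulates the problem. Section 3 treats exchange rates equal or close to one. Section 4 gives the two-exchange rule, and Section 5 concludes. Appendix A realizes the lower bounds by GROUSE updates.

## 2. Problem statement

### 2.1. Rank-one subspace updates

Let $U$ be an orthonormal basis of $\mathcal U\in Gr(n,p)$, let $P\in\{0,1\}^{n\times m}$ be a mask matrix with $P^\top U$ of full column rank, and let $b\in\mathbb R^m$. Let $\alpha\neq0$ minimize $\|P^\top U\alpha-b\|$, with residual $z=b-P^\top U\alpha$. The residual-annihilating update of [17, Corollary 4] produces the subspace

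$$\mathcal U^*=\{Ua:\ a\perp\alpha\}+\operatorname{span}(U\alpha+Pz).\tag{2}$$

More generally, we call $\mathcal U_0,\mathcal U_1,\ldots\in Gr(n,p)$ an *update sequence* if $\dim(\mathcal U_t\cap\mathcal U_{t-1})\ge p-1$ for all $t\geq1$.

### 2.2. Exchange rules

An *exchange rule* chooses a set $J_t$ of $p$ points as a function of $\mathcal U_0,\dots,\mathcal U_t$. It has *rate* $1+\varepsilon$, where $\varepsilon\ge0$, if

$$\sum_{s=1}^t|J_s\setminus J_{s-1}|\le(1+\varepsilon)t\qquad\text{for all }t.$$

There is no restriction on its memory or computing time. The object of interest is

$$K_\varepsilon(n,p,T)=\inf_{\text{rules of rate }1+\varepsilon}\ \ \sup_{\text{update sequences}}\ \ \max_{0\le t\le T}\Lambda(\mathcal U_t,J_t).$$

The span of $p$ disjoint indicator vectors, each with $\lfloor n/p\rfloor$ ones, shows that

$$K_\varepsilon(n,p,T)\ge\sqrt{\lfloor n/p\rfloor}\tag{3}$$

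for every rate. For fixed $p$, the order $\sqrt n$ is therefore the best possible.

### 2.3. Deletion and insertion

Let $J$ be admissible for $\mathcal U\in Gr(n,p)$. Every hyperplane of $\mathcal U$ has the form $\mathcal W=\{u\in\mathcal U:x^\top u=0\}$ for a nonzero $x$ supported on $J$. If $x_i\ne0$, then $I=J\setminus\{i\}$ is admissible for $\mathcal W$, with cardinal vectors

$$c_l-\frac{x_l}{x_i}\,c_i,\qquad l\in I.\tag{4}$$

We call this a *deletion*.

Now let $c_l$, $l\in I$, denote the cardinal vectors of $\mathcal W$. Every $p$-dimensional space containing $\mathcal W$ has the form $\mathcal W+\operatorname{span}(y)$ for a nonzero $y$ that vanishes on $I$. If $y_j\ne0$, then $I\cup\{j\}$ is admissible for it, with cardinal vectors

$$c_l-\frac{(c_l)_j}{y_j}\,y\quad(l\in I),\qquad \frac{y}{y_j}.\tag{5}$$

We call this an *insertion*. Every update can be handled by one deletion and one insertion. Together they make one exchange, or none if $j=i$.

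## 3. Bounding the interpolation error constant

Subsection 3.1 introduces a pivot choice that is used in both upper bounds of this section. Subsection 3.2 settles the order of growth at rate one. Subsections 3.3 and 3.4 give upper and lower bounds at rate $1+\varepsilon$.

### 3.1. A weighted pivot choice

Set $w_k=3^{k(k-1)}$. Then $w_k=9^{k-1}w_{k-1}$ and $\sum_{k\le m}w_k\le\frac98w_m$.

**Lemma 1.** *For every nonzero $x\in\mathbb R^m$ there is an index $i$ with $x_i\ne0$ and*

$$\sum_{l<i}w_l|x_l|+\sum_{l>i}w_{l-1}|x_l|\le w_i|x_i|.$$

*Proof.* Put $a_l=w_l|x_l|$ and $s_l=a_1+\dots+a_l$, with $s_0=0$. Let $i$ be the largest index with $a_i>0$ and $a_i\ge2s_{i-1}$. It exists because the first nonzero entry qualifies. The first sum equals $s_{i-1}\le a_i/2$, and $s_i\le\frac32a_i$.

For $l>i$ we have $a_l\le2s_{l-1}$, hence $s_l\le3s_{l-1}$ and $a_l\le3^{l-i}a_i\le3^{l-1}a_i$. The second sum is therefore at most $\sum_{l\ge2}9^{1-l}3^{l-1}a_i=a_i/2$. ∎

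We apply the lemma to ordered lists of indices. An index $l$ at position $k$ has weight $\omega_l=w_k$, and new indices are appended at the end. When an index is removed, the remaining ones have weights $\omega'_l\le\omega_l$. Lemma 1 selects an index $i$ whose removal gives

$$\sum_{l\ne i}\omega'_l\,|x_l/x_i|\le\omega_i.\tag{6}$$

### 3.2. One exchange per update

**Theorem 2.** *For $2\le p\le n-2$ and $T\ge1$,*

$$2T-2\le K_0(n,p,T)\le3^{n^2}(2T+2).$$

*The upper bound is attained by a rule that makes at most one exchange at each update.*

*Proof. Lower bound.* Start from any subspace. We may assume that the rule always chooses admissible sets. We follow a $2\times2$ block of the cardinal matrix, whose columns belong to two points and whose rows belong to two non-points.

Let $x$ have entries $\pm1$ at the two points, and let $y$ have entries $\pm1$ at the two non-points. All other entries are zero. Update the subspace to

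$$\mathcal U'=\{u\in\mathcal U:x^\top u=0\}+\operatorname{span}(y).$$

An admissible set for $\mathcal U'$ must meet the support of $y$. It cannot contain the support of $x$, because $x\perp\mathcal U'$. So every such update forces an exchange, and a rule of rate one makes exactly one exchange each time. It replaces one of the two points, say $i$, by one of the two non-points, say $j$.

Let $l$ be the other point and $k$ the other non-point. Put $\xi=x_l/x_i$ and $\eta=y_k/y_j$. By (4) and (5), the new block, with rows $k,i$ and columns $l,j$, is

$$\begin{pmatrix}C_{kl}-\xi C_{ki}-\eta C_{jl}+\xi\eta C_{ji}&\ \eta\\-\xi&\ 0\end{pmatrix}.$$

Since $\xi,\eta\in\{\pm1\}$, the modulus of the upper left entry does not depend on which of the four exchanges is made.

From the second update on, the old block has a zero entry. We can then choose $\xi$ and $\eta$ so that the other three terms have the same sign. The upper left entry then has modulus equal to the sum of the moduli in the old block. This sum is at least 2 after the first update, and it increases by 2 at each later update. After $T$ updates, some entry has modulus at least $2T-2$.

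*Upper bound.* Put $N=n-p$ and start from a set of maximal volume. Keep the points and the non-points in two ordered lists. Apply (6) to $x$ and the list of points in each deletion. Apply it to $y$ and the list of non-points in each insertion. Define

$$\Psi=\sum_{k\text{ non-point}}\ \sum_{l\text{ point}}\omega_k\,\omega_l\,|C_{kl}|.$$

In a deletion, each old row $k$ satisfies

$$\sum_{l\ne i}\omega'_l\Big|C_{kl}-\frac{x_l}{x_i}C_{ki}\Big|\le\sum_{l\ne i}\omega_l|C_{kl}|+\omega_i|C_{ki}|,$$

so its contribution to $\Psi$ does not increase. The new row $i$ has entries $-x_l/x_i$ and contributes at most $w_{N+1}w_p$, again by (6).

An insertion is the same calculation with rows and columns interchanged. The contribution of each old column does not increase, and the new column $y/y_j$ contributes at most $w_{N+1}w_p$.

Initially $\Psi\le(9/8)^2w_Nw_p\le w_{N+1}w_p$. After $T$ updates, $\Psi\le(2T+1)w_{N+1}w_p$. Since $\Lambda\le1+\Psi$ and $w_{N+1}w_p\le3^{n^2}$, the claim follows. ∎

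### 3.3. A stable rule for every rate above one

To bound $\Lambda$ independently of $T$, we follow volumes of all orders. Keep the points in an ordered list. For a set $L$ of points, write

$$c_L=\bigwedge_{l\in L}c_l,\qquad \omega_L=\prod_{l\in L}\omega_l .$$

Here $\|c_L\|^2$ is the sum of the squared maximal minors of the matrix $(c_l)_{l\in L}$, and $\|c_\emptyset\|=1$. For subspaces of dimension $p$ or $p-1$, define

$$\Phi(\mathcal U,J)=\sum_{L\subseteq J}\omega_L\,\lambda^{-|L|}\,\|c_L\|\ \ge1,\qquad\lambda=w_p\sqrt n .$$

Set $\gamma=1+\sqrt p$.

**Lemma 3.** *(a) A deletion with the pivot (6) does not increase $\Phi$.*

*(b) In every insertion, $j$ can be chosen so that the new value of $\Phi$ is at most*

$$\gamma\sum_{L\subseteq I}\omega_L\,\lambda^{-|L|}\,\frac{\|c_L\wedge y\|}{\|y\|}\ \le\ \gamma\,\Phi(\mathcal W,I).$$

*Proof.* Primes denote quantities after the step.

(a) By (4) and multilinearity, for $L\not\ni i$,

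$$\|c'_L\|\le\|c_L\|+\sum_{l\in L}|x_l/x_i|\,\|c_{(L\setminus\{l\})\cup\{i\}}\|.$$

Multiply by $\omega'_L\lambda^{-|L|}$ and sum over $L$. If $i\notin M$, the resulting coefficient of $\|c_M\|$ is at most $\omega_M\lambda^{-|M|}$. The coefficient of $\|c_{M\cup\{i\}}\|$ is at most

$$\omega'_M\,\lambda^{-|M|-1}\sum_{l\ne i}\omega'_l|x_l/x_i|\le\omega_{M\cup\{i\}}\,\lambda^{-|M|-1}.$$

(b) Draw $j$ with probability $y_j^2/\|y\|^2$, and fix $L\subseteq I$. By (5), $c'_L\wedge y=c_L\wedge y$, and the vectors $c'_l$, $l\in L$, vanish at $j$. Hence $y_j^2\|c'_L\|^2$ is the sum of the squares of those maximal minors of $((c_l)_{l\in L},y)$ that use row $j$. Each minor uses $|L|+1\le p$ rows, so

$$\mathbb E\|c'_L\|\le\big(\mathbb E\|c'_L\|^2\big)^{1/2}\le\sqrt p\,\frac{\|c_L\wedge y\|}{\|y\|}.$$

Moreover, $\|c'_{L\cup\{j\}}\|=\|c_L\wedge y\|/|y_j|$, and $\mathbb E|y_j|^{-1}=\|y\|_1/\|y\|^2\le\sqrt n/\|y\|$. The new point has weight $w_p$, and $w_p\sqrt n/\lambda=1$. Summing over $L$ proves the first bound in expectation, hence for some $j$. The second bound follows from $\|c_L\wedge y\|\le\|c_L\|\,\|y\|$. ∎

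**Theorem 4.** *For $1\le p<n$, $\varepsilon>0$ and all $T$,*

$$K_\varepsilon(n,p,T)\le4\cdot3^{p(p-1)}\sqrt{np}\,\big(1+\sqrt p\big)^{1+1/\varepsilon}.$$

*Proof.* Put $\tau=4\gamma^{1+1/\varepsilon}$ and start from a set of maximal volume. Then $\|c_l\|\le\sqrt n$ for all $l$, so

$$\Phi\le\prod_{k\le p}(1+w_k/w_p)\le e^{9/8}<4.$$

Handle each update as in Lemma 3. This multiplies $\Phi$ by at most $\gamma$.

Afterwards, as long as some point $i$ has $\|c_i\|>\tau\lambda$, perform an *extra step*: delete $i$ with $x=e_i$, and insert $y=c_i$ as in Lemma 3(b). The subspace is unchanged, and at most one point is exchanged. The deletion leaves the other cardinal vectors as they are. The new value of $\Phi$ is therefore at most

$$\gamma\sum_{L\not\ni i}\omega_L\,\lambda^{-|L|}\frac{\|c_{L\cup\{i\}}\|}{\|c_i\|}\le\frac{\gamma\lambda}{\|c_i\|}\,\Phi\le\frac\gamma\tau\,\Phi .$$

After $t$ updates and $E\ge1$ extra steps,

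$$1\le\Phi\le4\gamma^t(\gamma/\tau)^E\le\gamma^{\,t-E/\varepsilon}.$$

Thus $E\le\varepsilon t$. In particular, the extra steps terminate, and the rule has rate $1+\varepsilon$. When they terminate, $\Lambda\le\sqrt p\,\tau\lambda$, which is the stated bound. ∎

### 3.4. A lower bound with the same order of the base

We now show that the loss of order $\sqrt p$ in Lemma 3(b) can be forced again and again. The difficulty is that the rule sees $y$ before it chooses $j$, so the same vector must defeat every pivot.

For $V\in\mathbb R^{a\times d}$ with $a\ge d$, let $G(V)$ be the geometric mean of the moduli of its $d\times d$ minors. Let $y\in\mathbb R^a$ have no zero entry. Denote by $V^{(j)}$ the matrix $V-yV_{\{j\}}/y_j$ with its zero row $j$ removed.

We use Ball's theorem [1]: every hyperplane section of the unit cube in $\mathbb R^d$, $d\geq2$, has volume at most $\sqrt2$. Equivalently, if $\xi_1,\dots,\xi_d$ are independent and uniform on $[-1,1]$, the density of $\sum_k t_k\xi_k$ is at most $1/(\sqrt2\,\|t\|)$.

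**Lemma 5.** *Let $d\ge2$ and $0<\beta<\sqrt d/(e\sqrt2)$. There is $a_0=a_0(d,\beta)$ with the following property. If $a\ge a_0$ and $V\in\mathbb R^{a\times d}$ has $G(V)>0$, then some $y\in\mathbb R^a$ without zero entries satisfies*

$$G(V^{(j)})\ge\beta\,G(V)\qquad\text{for all }j=1,\dots,a.$$

*Proof.* For a set $R$ of $d$ rows, write $D_R=|\det V_R|$. Let $\ell=\ln G(V)$, and let $\ell_k$ be the mean of $\ln D_R$ over the sets containing $k$. The mean of the $\ell_k$ is $\ell$. Define scales $s_k>0$ by

$$\ln s_k=\frac{a-1}{a}(\ell_k-\ell),$$

so that $\sum_k\ln s_k=0$. Put $y_k=s_k\xi_k$, with the $\xi_k$ independent and uniform on $[-1,1]$. Almost surely, $y$ has no zero entry.

Fix $j$. For $R\not\ni j$ and $k\in R$, set

$$t_k=s_kD_{(R\setminus\{k\})\cup\{j\}},\qquad m_R=\frac1{s_j}\Big(\prod_{k\in R}t_k\Big)^{1/d},\qquad Z_R=\frac{|\det V^{(j)}_R|}{m_R}.$$

If $R\not\ni j$ and $k\in R$ are drawn uniformly, then $k$ is uniform among the indices other than $j$. Likewise, $(R\setminus\{k\})\cup\{j\}$ is uniform among the $d$-sets containing $j$. Hence

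$$\operatorname*{mean}_{R\not\ni j}\ \ln m_R=-\frac{\ln s_j}{a-1}+\ell_j-\ln s_j=\ell .$$

It follows that $\ln\big(G(V^{(j)})/G(V)\big)$ is the mean of $\ln Z_R$.

Row elimination and expansion along the last column give

$$|\det V^{(j)}_R|=\frac{|\det(V,y)_{R\cup\{j\}}|}{|y_j|}\ge\frac1{s_j}\Big|\pm y_jD_R+\sum_{k\in R}\pm t_k\xi_k\Big|,$$

with signs that do not depend on $y$. The inequality of arithmetic and geometric means yields $\|t\|\ge\sqrt d\,s_jm_R$. By Ball's theorem,

$$\mathbb P(Z_R\le\zeta\mid\xi_j)\le\zeta\sqrt{2/d}\qquad(\zeta>0).$$

Consequently, for $0<\nu<1$,

$$\mathbb E\big[(Z_R/\beta)^{-\nu}\mid\xi_j\big]\le\rho:=\frac{(\beta\sqrt{2/d})^{\nu}}{1-\nu}.$$

Since $(1-\nu)^{1/\nu}\to1/e$ as $\nu\to0$, we can fix $\nu$ with $\rho<1$.

Let $h=\lfloor(a-1)/d\rfloor$. The mean of $\ln(Z_R/\beta)$ over all $R\not\ni j$ equals the average of $\frac1h\sum_{i=1}^h\ln(Z_{R_i}/\beta)$ over all families of $h$ disjoint $d$-sets avoiding $j$. Given $\xi_j$, the variables $Z_{R_i}$ of one family are independent. Convexity of the exponential function gives

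$$\mathbb E\Big[\Big(\frac{G(V^{(j)})}{\beta G(V)}\Big)^{-\nu h}\Big]\le\rho^h .$$

By Markov's inequality, the assertion fails for this $j$ with probability at most $\rho^h$. For large $a$ we have $a\rho^h<1$, so some $y$ works for all $j$. ∎

The range of $\beta$ in Lemma 5 extends beyond 1 exactly when $d\ge15$.

**Theorem 6.** *Let $p\ge16$ and $1<\beta<\sqrt{p-1}/(e\sqrt2)$. There is $c=c(p,\beta)>0$ such that, for all $n>p$, $T\ge1$ and $\varepsilon\ge0$,*

$$K_\varepsilon(n,p,T)\ge c\sqrt n\;\beta^{\min\{1/\varepsilon,\ cn,\ cT\}},$$

*where $1/0=\infty$.*

*Proof.* Put $d=p-1$ and fix $\beta<\beta_1<\beta_2<\sqrt d/(e\sqrt2)$. Choose an integer $\kappa\ge2$ with

$$\kappa\ln\beta_2>(d+\kappa)\ln\beta_1.\tag{7}$$

We first show that, for all integers $H\ge H_0(p,\beta)$ and all $\varepsilon\le1/H$,

$$K_\varepsilon(2\kappa H,\,p,\,\kappa H)\ge\beta_1^H.\tag{8}$$

Write $n_0=2\kappa H$ and $\tau=\beta_1^H$. We construct an update sequence in response to the rule and suppose, for a contradiction, that $\Lambda(\mathcal U_t,J_t)\le\tau$ for all $t\le\kappa H$.

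*The construction.* At time $t$ we keep a distinguished point $j_t\in J_t$ and a set $A_t$ disjoint from $J_t$. Put $I_t=J_t\setminus\{j_t\}$, and let $V_t\in\mathbb R^{n_0\times d}$ consist of the cardinal vectors belonging to $I_t$. Since $\|V_t\|\le\tau$, every $d\times d$ minor of $V_t$ has modulus at most $\tau^d$. Thus

$$\Delta_t=\operatorname*{mean}_{R\subseteq A_t,\ |R|=d}\ \ln\frac{\tau^d}{|\det(V_t)_R|}$$

is a mean of nonnegative terms.

Let $\mathcal U_0$ consist of the polynomials of degree at most $d$, evaluated at the nodes $k/n_0$, $k=1,\dots,n_0$. Choose any $j_0\in J_0$, and let $A_0$ be the complement of $J_0$. The minors of $V_0$ on $A_0$ are quotients of Vandermonde determinants whose moduli lie in $[n_0^{-p^2},1]$. Therefore

$$\Delta_0\le d\ln\tau+p^2\ln n_0.$$

At time $t$, apply Lemma 5 with $\beta_2$ to $(V_t)_{A_t}$. Extend the resulting vector $y$ by zeros, and set $\mathcal U_{t+1}=\operatorname{span}(V_t,y)$. When the rule has chosen $J_{t+1}$, let $j_{t+1}$ maximize $|y_j|$ over $j\in J_{t+1}$. Put $A_{t+1}=A_t\setminus J_{t+1}$.

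*Counting exchanges.* The set $J_{t+1}$ is admissible, so $y$ does not vanish on it, and $j_{t+1}\in A_t$. All vectors of $\mathcal U_{t+1}$ vanish at $j_t$, so $j_t\notin J_{t+1}$. With $\sigma_t=|I_{t+1}\setminus I_t|$, the rule therefore makes exactly $1+\sigma_t$ exchanges. Its rate gives

$$\sum_t\sigma_t\le\varepsilon\kappa H\le\kappa.$$

The set $A_t$ loses $j_{t+1}$ and at most $\sigma_t$ further elements. For large $H$, we thus have throughout

$$|A_t|\ge\kappa H-p-\kappa\ge H>\max(a_0,d),$$

so Lemma 5 remains applicable.

*The change of $\Delta_t$.* Write $j=j_{t+1}$ and $\widetilde V=V_t-y(V_t)_{\{j\}}/y_j$. This matrix spans the vectors of $\mathcal U_{t+1}$ that vanish at $j$. Hence $V_{t+1}=\widetilde V\,\widetilde V_{I_{t+1}}^{-1}$.

The rows of $\widetilde V$ indexed by $I_t$ are unit vectors. Those indexed by $I_{t+1}$ have norm at most $2\tau$, by the choice of $j$. Hadamard's inequality gives $|\det\widetilde V_{I_{t+1}}|\le(2\tau)^{\sigma_t}$. By Lemma 5, the mean that defines $\Delta_{t+1}$, taken over $A_t\setminus\{j\}$ instead of $A_{t+1}$, is at most

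$$\Delta_t-\ln\beta_2+\sigma_t\ln(2\tau).$$

Removing one element from a set of size $a\ge H$ multiplies a mean of nonnegative terms over its $d$-subsets by at most $a/(a-d)\le\theta:=H/(H-d)$. Therefore

$$\Delta_{t+1}\le\theta^{\sigma_t}\big(\Delta_t-\ln\beta_2+\sigma_t\ln(2\tau)\big).$$

Divide by $\theta^{\sigma_0+\dots+\sigma_t}$ and sum over $t<\kappa H$. Since $\Delta_{\kappa H}\ge0$, we obtain

$$0\le(d+\kappa)H\ln\beta_1+p^2\ln(2\kappa H)+\kappa\ln2-\theta^{-\kappa}\kappa H\ln\beta_2 .$$

As $H\to\infty$, we have $\theta\to1$, and the right-hand side becomes negative by (7). This proves (8).

*General parameters.* Put $H=\lfloor\min\{1/\varepsilon,\ n/(2\kappa),\ T/\kappa\}\rfloor$. If $H<H_0$, the theorem follows from (3) for small enough $c$.

Otherwise, embed $\mathbb R^{n_0}$ in $\mathbb R^n$ by repeating each coordinate $q=\lfloor n/n_0\rfloor$ times and padding with zeros. An admissible set contains no padded coordinate and at most one copy of each original coordinate. It thus corresponds to an admissible set in $\mathbb R^{n_0}$. This correspondence does not increase the number of exchanges, and the error constant in $\mathbb R^n$ is larger by the factor $\sqrt q$. Hence

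$$K_\varepsilon(n,p,T)\ge\sqrt{\frac n{4\kappa H}}\;\beta_1^H\ge c\sqrt n\,\beta^{H+1}$$

for small enough $c$. Taking also $c\le1/(2\kappa)$ completes the proof. ∎

Theorem 4 and Theorem 6, with $\beta=\sqrt{p-1}/3.85$, give the following conclusions.

**Corollary 7.** *Let $p\ge16$. There are constants $c,C>0$, depending only on $p$, such that:*

1. *For $\varepsilon>0$ and $n>\max\{p,C/\varepsilon\}$,*
$$c\sqrt n\,\Big(\frac{\sqrt{p-1}}{3.85}\Big)^{1/\varepsilon}\le\sup_TK_\varepsilon(n,p,T)\le C\sqrt n\,\big(1+\sqrt p\big)^{1/\varepsilon}.$$
2. *For $n>p$ and $T\ge1$, we have $K_0(n,p,T)\ge c\sqrt n\,e^{c\min\{n,T\}}$.*

In particular, the factor $3^{n^2}$ in Theorem 2 cannot be replaced by one that is subexponential in $n$.

*Remark 8.* Both lower bound constructions succeed against every sequence of answers that respects the rate. They therefore apply to randomized rules too, whenever the updates may depend on the current points.

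The situation is different if the updates are fixed in advance. Give $J$ the probability $\det(U_J)^2$, where $U$ is an orthonormal basis. By [10, Theorem 6.2], the measures of two nested subspaces can be coupled so that the random sets are nested. Passing through a common hyperplane of $\mathcal U_{t-1}$ and $\mathcal U_t$ preserves this distribution with at most one exchange. Each set has $p(n-p)$ neighbors at one exchange, so Cramer's rule gives $\mathbb E\Lambda^2\le1+p(n-p)$ at every time.

## 4. Application to adaptive model reduction

The rule of Theorem 4 evaluates a potential with $2^p$ terms and may make several exchanges at once. This section gives a rule suited to the online phase of a reduced model. Throughout, $2\le p<n$.

### 4.1. Two exchanges per update

The update (2) is computed in the form $U_t=U_{t-1}+\hat xv^\top$, with orthonormal bases $U_{t-1},U_t$ and a unit vector $v$. It keeps the hyperplane of $\mathcal U_{t-1}$ orthogonal to $U_{t-1}v$ and adds the direction $U_tv$. Every step of an update sequence can be written in this form. Algorithm 1 can replace the point update in [17, Algorithm 1].

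---

**Algorithm 1.** Point update with at most two exchanges

**Input:** $U_{t-1}$, $U_t$, $v$, the points $J$, and their cardinal matrix $C$.

1. Set $x_J=C^\top U_{t-1}v$. Delete a point $i$ that maximizes $|x_i|$, using (4). Call the result $(I,C')$.
2. Set $y=U_tv-C'(U_tv)_I$. Insert a point $j$ that maximizes $|y_j|$, using (5).
3. Find an entry of largest modulus in the new cardinal matrix, say in row $k$ and column $l$. If its modulus exceeds 1, replace $l$ by $k$, using (5) with $y=c_l$.

**Output:** the new points and their cardinal matrix.

---

Each step takes $O(np)$ operations. Step 3 is the maximal volume exchange of [8].

**Lemma 9.** *For every $r\ge1$, Steps 1 and 2 each multiply $\mu_r$ by at most $\min\{r+1,p\}$. Step 3 replaces $\mu_r$ by a value of at most $\mu_{r+1}/\mu_1$, where $\mu_{p+1}=\mu_p$.*

*Proof.* For Step 1, let $|R|=p-1$ and $|R\setminus I|\le r$. Append the row $x^\top C/x_i$ to $C_R$. The column operations (4) show that the resulting determinant is $\pm\det C'_R$. Linearity in the appended row gives

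$$|\det C'_R|\le\sum_{l\in J\setminus R}|x_l/x_i|\,|\det C_{R\cup\{l\}}|.$$

There are at most $\min\{r+1,p\}$ terms, and each is at most the old $\mu_r$.

For Step 2, let $|R|=p$ and $|R\setminus(I\cup\{j\})|\le r$. By (5), the new minor on $R$ is $\pm\det(C',y/y_j)_R$. Its modulus is at most

$$\sum_{k\in R\setminus I}|y_k/y_j|\,|\det C'_{R\setminus\{k\}}|.$$

There are at most $\min\{r+1,p\}$ terms. Each is at most $\mu_r(\mathcal W,I)$, because $|(R\setminus\{k\})\setminus I|\le r$.

Step 3 divides the moduli of all maximal minors of the cardinal matrix by $\mu_1$. A set within $r$ exchanges of the new points is within $r+1$ exchanges of the old ones. ∎

Step 3 need not undo the growth of the entries caused by Steps 1 and 2. It does, however, bound the minors of each order by those of the next order. This leads to an invariant involving all orders at once.

**Theorem 10.** *Suppose that $\mu_1(\mathcal U_0,J_0)\le2$. For every update sequence and every $t$, Algorithm 1 makes at most two exchanges at update $t$ and maintains*

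$$\mu_1(\mathcal U_t,J_t)\le18\,p^{\frac52+\frac54\ln p},\qquad\Lambda(\mathcal U_t,J_t)\le18\sqrt n\;p^{3+\frac54\ln p}.$$

*Proof.* Define

$$M_p=p^{5/2},\qquad M_r=(r+1)^{\frac1{2r}}(r+2)^{\frac2{r+1}}M_{r+1}\quad(1\le r<p).$$

We claim that $\mu_r\le M_r^r$ for $r=1,\dots,p$ after every update. Initially this follows from (1), since $2\sqrt r\le p^{5/2}\le M_r$.

Assume the claim before an update. Denote the values after Step 2 by $\tilde\mu_r$, and those after Step 3 by $\mu'_r$. For $r<p$, Lemma 9 and (1) give

$$\mu'_r\le\frac{\tilde\mu_{r+1}}{\tilde\mu_1}\le\sqrt{r+1}\;\tilde\mu_{r+1}^{\,r/(r+1)}\le\sqrt{r+1}\,(r+2)^{\frac{2r}{r+1}}M_{r+1}^r=M_r^r .$$

For $r=p$, they give

$$\mu'_p\le\frac{\tilde\mu_p}{\tilde\mu_1}\le\sqrt p\;\tilde\mu_p^{\,1-1/p}\le p^{5/2}M_p^{p-1}=M_p^p .$$

This proves the claim.

The function $\ln(1+s)/s$ is decreasing, and $\ln(1+s)\le\ln s+1/s$. Hence

$$\sum_{s=2}^p\frac{\ln(1+s)}s\le\int_1^p\frac{\ln(1+s)}s\,ds\le\tfrac12\ln^2p+1 .$$

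It follows that

$$\ln M_1\le\tfrac52\ln p+\tfrac12\ln2+\tfrac52\big(\tfrac12\ln^2p+1\big).$$

Since $\sqrt2\,e^{5/2}<18$, the bound on $\mu_1$ follows. The bound on $\Lambda$ follows from (1). ∎

### 4.2. A threshold variant

If the number of exchanges is limited only on average, the dependence on $p$ becomes polynomial.

**Proposition 11.** *Let $\tau>1$ and let $J_0$ have maximal volume. Modify Algorithm 1 so that Step 3 is performed repeatedly as long as $\mu_1>\tau$, and not otherwise. Then $\Lambda\le\tau\sqrt{np}$ after every update, and the rule has rate $1+2\ln p/\ln\tau$.*

*Proof.* Initially $\mu_p=1$. By Lemma 9, Steps 1 and 2 together multiply $\mu_p$ by at most $p^2$, and each execution of Step 3 divides it by more than $\tau$. After $t$ updates and $E$ executions, $1\le\mu_p\le p^{2t}\tau^{-E}$. Thus $E\le2t\ln p/\ln\tau$. The bound on $\Lambda$ follows from (1). ∎

With $\tau=p^2$, two exchanges per update on average give $\Lambda\le\sqrt n\,p^{5/2}$. With $\tau=2$, the rule makes at most $1+2\log_2p$ exchanges per update on average, independently of $n$. It then stays within a factor of two of the bound $\sqrt{np}$ for maximal volume points, at an average cost of $O(np\log p)$ operations.

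## 5. Summary and conclusion

For $2\le p\le n-2$, one exchange per rank-one update is exactly the threshold for worst-case stability. At this rate, the error constant grows without bound, whatever deterministic rule is used. Every higher average rate keeps it bounded. For $p\ge16$ and large $n$, the price of approaching the threshold is exponential in $1/\varepsilon$, with a base of order $\sqrt p$. One maximal volume exchange after each pivoted repair gives a bound for all time, at the same $O(np)$ cost as the subspace update.

The lower bounds use adversarial data and updates that need not be small. They do not predict instability in a particular simulation, and we have not carried out numerical experiments. Two questions remain open. We have not determined the dependence on $\varepsilon$ for $2\le p\le15$. We also do not know whether the factor $p^{O(\log p)}$ in Theorem 10 can be made polynomial while keeping at most two exchanges at every update.

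## Appendix A. Realization of the lower bounds by GROUSE updates

**Proposition 12.** *The lower bounds of Theorems 2 and 6 remain valid if every update must have the form (2) with $P=I_n$. For a fixed mask matrix with $m$ columns, they remain valid with $m$ in place of $n$.*

*Proof.* Let $\mathcal U\ne\mathcal U'$ share a hyperplane $\mathcal W$. Suppose that their orthonormal bases satisfy $\det(U^\top U')\ne0$. Choose a unit vector $b\in\mathcal U'$ orthogonal to $\mathcal W$. Its projection $U\alpha$ onto $\mathcal U$ is nonzero and orthogonal to $\mathcal W$. Thus (2) with $P=I_n$ produces $\mathcal W+\operatorname{span}(b)=\mathcal U'$.

It remains to ensure the determinant condition. For a fixed horizon, each lower bound construction is a finite tree of subspaces, whose branches correspond to the answers of the rule. Apply one invertible matrix $F$ to all these subspaces. This preserves the dimensions of their intersections.

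For an edge $(\mathcal U,\mathcal U')$ of the tree, the condition becomes $\det(U^\top F^\top FU')\ne0$. This polynomial in $F$ is not identically zero. Indeed, a suitable $F$ maps the two subspaces to $\operatorname{span}(e_1,\dots,e_p)$ and $\operatorname{span}(e_1,\dots,e_{p-1},e_p+e_{p+1})$. Hence there are matrices $F$ arbitrarily close to the identity for which the condition holds on every edge.

For each $J$, the function $1/\Lambda(\cdot,J)$ is continuous on $Gr(n,p)$. The perturbed constructions therefore attain the lower bounds up to an arbitrarily small error.

For a fixed mask, carry out the construction in the $m$ sampled coordinates and set all others to zero. Admissible points then lie in the mask, and (2) reduces to the update with complete data in $\mathbb R^m$. ∎
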